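# Cross-Gradients in the Worst Case: Matching Bounds for Constant-Step Neighborhood Gradient Clustering on Every Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized learning slows down when the agents hold non-IID data. Neighborhood Gradient Clustering (NGC) addresses this by averaging cross-gradients, which are gradients of one agent's loss at another agent's model. We determine its worst-case convergence for $L$-smooth nonconvex losses with initial gap $\Delta$, noise level $\sigma$ and uniformly bounded heterogeneity $\zeta$. For constant step sizes in an explicit range, our upper and lower bounds agree up to absolute constants. This holds for every symmetric mixing matrix with a spectral gap, and for every mixing weight, momentum and averaging rate. With $N$ agents, the best constant step size, and $K$ iterations beyond an explicit threshold, the worst-case average squared gradient norm is
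$$\Theta\Big(\sqrt{L\Delta\sigma^2/(NK)}+\big(L\Delta(\zeta A+\sigma B)/K\big)^{2/3}\Big),$$
provided this expression is nonzero. Here $A$ is a cut norm and $B$ is an average standard deviation. Both are explicit, and both can be of order $N$ times smaller than their spectral-gap estimates. The bounds hold for every balanced nonnegative average of cross-gradients. They depend on whose data an agent uses, and not on the models at which the gradients are evaluated. In these regimes, NGC therefore has the same worst case as a method with one gradient and one communication round per iteration.

## 1 Introduction

Training data are often spread over devices that cannot send them to a server. Decentralized learning lets such devices train a common model by exchanging messages with their neighbors in a graph. The basic method, D-PSGD (Lian et al., 2017), alternates local stochastic gradient steps with gossip averaging. Koloskova et al. (2020) bound its convergence rate through the spectral gap of the graph. Later analyses use the whole spectrum (Vogels et al., 2022; Takezawa et al.) or the heterogeneity that remains after averaging over neighborhoods (Dandi et al., 2022; Le Bars et al., 2023).

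Non-IID data pull the local models apart. Methods such as $D^2$ (Tang et al., 2018) correct this with additional state. Cross-Gradient Aggregation (Esfandiari et al., 2021) instead evaluates each dataset at the neighbors' models. Aketi, Kodge and Roy (2022) simplify this idea to a weighted average, called NGC, and report large accuracy gains over D-PSGD. Their analysis treats one value of the mixing weight, and the rate they state requires $\zeta^2=O(K^{-1/2})$. It does not say what the cross-gradients contribute.

Existing lower bounds do not answer this either. Bounds for all algorithms (Lu and De Sa, 2021) have no heterogeneity term. Sharpness results for D-PSGD (Koloskova et al., 2020; Pu et al., 2022; Yuan et al., 2023) and for gradient tracking (Alghunaim et al., 2026) concern strongly convex problems and spectral parameters. Versini et al. (2026) expand the stationary bias and variance of decentralized SGD for small steps. We know of no nonconvex bounds that match on each given graph, even for D-PSGD. We therefore ask: *On a given graph, what is the best guarantee that NGC can have, and how much of it is due to cross-gradients?*

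We answer this for constant step sizes, within a class of rules that contains both NGC and D-PSGD. The upper bound follows the mean distance of the agents from their average, where the usual analyses follow the mean squared distance. Grothendieck's inequality then reduces heterogeneity in any dimension to a split of the agents into two groups. The lower bound converts the same mean distance into a bias of the average model. For this it uses a piecewise quadratic loss, a device taken from the Local SGD lower bounds of Woodworth et al. (2020) and Glasgow et al. (2022).

**Contributions:** Under Assumptions 1–3 of Section 4, we prove the following.

- We give an upper bound for NGC with any mixing weight, momentum and averaging rate, for sufficiently small constant steps. The heterogeneity need not vanish (Theorem 4.2).
- We give a lower bound for every constant step size. On every graph it matches the upper bound throughout an explicit range of steps (Theorem 4.3). This determines the optimally tuned rate once a term of order $1/K$ is dominated (Corollary 4.4).
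- In these regimes, replacing cross-gradients by self-gradients changes the worst case by at most a constant factor. With full gossip averaging and $\operatorname{tr}W\ge1$, no mixing weight beats D-PSGD by more than a constant factor (Corollary 4.5).
- For strongly convex quadratics with exact gradients, we determine what cross-gradients do gain, to first order in the step size (Proposition 5.1).

## 2 Background

There are $N\ge2$ agents, and they minimize
$$\mathcal F(x)=\frac1N\sum_{j=1}^N f_j(x),\qquad f_j(x)=\mathbb E\,F_j(x;\xi^j),\qquad x\in\mathbb R^d .$$
At iteration $k$, agent $j$ draws a mini-batch $\xi_k^j$, independently of the past and of the other agents. It may evaluate this mini-batch at several models. All agents start from the same point $x_0$.

The graph enters through a nonnegative mixing matrix $W=[w_{ij}]$. We write $J=\frac1N\mathbf 1\mathbf 1^\top$ and $W_a=(1-a)I+aW$. Matrices of size $N\times N$ act on stacks $z=(z^1,\dots,z^N)$ of vectors, and $\bar z$ is the mean of a stack. We use the norms
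$$|z|_1=\frac1N\sum_i\|z^i\|,\qquad \|Q\|_1=\max_j\sum_i|Q_{ij}|,\qquad \|Q\|_\square=\max_{b\in\{\pm1\}^N}|Qb|_1 .$$
They satisfy $|Qz|_1\le\|Q\|_1|z|_1$ and $\|Q\|_\square\le\|Q\|_2$. The norm $\|\cdot\|_\square$ is equivalent to the normalized cut norm, and a semidefinite program approximates it within a constant factor (Alon and Naor, 2006).

The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $\asymp$ means equality up to such constants.

## 3 Balanced Cross-Gradient Rules

**Balanced rule:** Fix weights $\omega_{ijl}\ge0$ such that, for each value of any one index, the sum over the other two indices is $1$. Agent $i$ uses the direction
$$\tilde g_k^i=\sum_{j,l}\omega_{ijl}\,\nabla F_j(x_k^l;\xi_k^j).$$
Thus every agent takes a weighted average, and all datasets and all models count equally over the network. Given a step size $\eta>0$, momentum $\beta\in[0,1)$ and averaging rate $\gamma\in(0,1]$, put $h=\eta/(1-\beta)$ and $P=W_\gamma$. The update is
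$$m_k=\beta m_{k-1}+(1-\beta)\tilde g_k,\qquad x_{k+1}=Px_k-h\,m_k,\qquad m_{-1}=0. \tag{1}$$

**Data matrix:** The entry $V_{ij}=\sum_l\omega_{ijl}$ is the weight that agent $i$ gives to dataset $j$.

**Evaluation matrix:** The entry $U_{jl}=\sum_i\omega_{ijl}$ is the weight with which dataset $j$ is evaluated at model $l$. Both $U$ and $V$ are doubly stochastic.

### 3.1 The NGC Algorithm

NGC with mixing weight $\alpha\in[0,1]$ is the update (1) with
$$\tilde g_k^i=(1-\alpha)\underbrace{\sum_l w_{il}\nabla F_i(x_k^l;\xi_k^i)}_{\text{model-variant}}+\alpha\underbrace{\sum_j w_{ij}\nabla F_j(x_k^i;\xi_k^j)}_{\text{data-variant}} .$$
It is balanced, with $V=W_\alpha$ and $U=W$. Each agent computes one gradient for each member of its neighborhood. If $\alpha>0$, a second communication round is needed.

### 3.2 The Self-Gradient Counterpart

Algorithm 1 uses one gradient and one communication round.

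> **Algorithm 1** (iteration $k$ at agent $i$, with $v_{-1}^i=0$)
>
> 1. $v_k^i=\beta v_{k-1}^i-\eta\nabla F_i(x_k^i;\xi_k^i)$.
> 2. Send $s_k^i=\gamma x_k^i+\alpha v_k^i$ to the neighbors.
> 3. $x_{k+1}^i=(1-\gamma)x_k^i+(1-\alpha)v_k^i+\sum_jw_{ij}s_k^j$.

Setting $m_k=-W_\alpha v_k/h$ shows that this is the balanced rule with $\omega_{ijl}=(W_\alpha)_{ij}\mathbf 1[l=j]$. It has $V=W_\alpha$, as NGC does, but $U=I$. For $\alpha=\gamma$ it is exactly the D-PSGD baseline of Aketi et al. (2022).

## 4 Convergence Analysis of Balanced Rules

We work under the assumptions of Aketi et al. (2022).

**Assumption 1 - Smoothness:** Each $\nabla f_j$ is $L$-Lipschitz, and $\mathcal F(x_0)-\inf\mathcal F\le\Delta$, where $L,\Delta>0$.

**Assumption 2 - Noise and Heterogeneity:** The stochastic gradients are unbiased, and for all $j$ and $x$,
$$\mathbb E\|\nabla F_j(x;\xi^j)-\nabla f_j(x)\|^2\le\sigma^2,\qquad\|\nabla f_j(x)-\nabla\mathcal F(x)\|\le\zeta .$$

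**Assumption 3 - Mixing Matrix:** $W$ is symmetric and doubly stochastic, and $\|W-J\|_2\le\sqrt\rho<1$.

Fix $W$, $\beta$, $\gamma$, a balanced rule and a dimension $d\ge1$. The worst-case error is
$$R_K(\eta)=\sup\ \frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla\mathcal F(\bar x_k)\|^2,$$
where the supremum is over all problems that satisfy Assumptions 1 and 2.

Let $\tau$ be the least integer with $\tau\ge1/(1-\beta)$ and $\|P^\tau-J\|_1\le1/2$. With $^+$ denoting the pseudoinverse, define
$$G_t=(1-\beta)\sum_{s=0}^t\beta^{t-s}(P^s-J),\qquad M=(I-P)^+V,$$
$$A=\|M\|_\square,\qquad B=\frac1N\sum_i\Big(\sum_{t\ge0}\sum_j(G_tV)_{ij}^2\Big)^{1/2},\qquad S=\zeta A+\sigma B .$$
These quantities depend on the weights $\omega$ only through $V$. Also, $A$ does not depend on the momentum.

We first bound the mean consensus distance $D_k=\frac1N\sum_i\|x_k^i-\bar x_k\|$. Let $\bar g_k=\frac1N\sum_i\tilde g_k^i$, and let $q_k$ be its conditional expectation given the past. For a random sequence $a$, write $\|a\|_K^2=\frac1K\sum_{k<K}\mathbb E\|a_k\|^2$.

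**Lemma 4.1.** *Under Assumptions 1–3, if $Lh\tau\le1/48$, then*
$$\|D\|_K\le Ch\Big(S+\sigma\sqrt{\tau/N}+Lh\tau^2\|q\|_K\Big).$$

The proof is in Appendix A.2. The lemma leads to the upper bound, which is proved in Appendix A.3.

**Theorem 4.2** (Upper bound). *There is an absolute constant $c_0\in(0,1/4000]$ with the following property. Under Assumptions 1–3, every balanced rule with $Lh\le c_0/\tau$ satisfies, for all $K\ge1$,*
$$R_K(\eta)\le C\Big(\frac{\Delta}{hK}+\frac{Lh\sigma^2}{N}+L^2h^2S^2\Big).$$

For fixed $L,\Delta,\sigma$ and large $K$, the step $h=\sqrt{N/K}$ gives $O(1/\sqrt{NK}+NS^2/K)$. This holds for every $\alpha$ and $\zeta$. We do not use Theorem 4.2 of Aketi et al. (2022): its step condition implies $4L\eta\le(1-\beta)^2$, whereas its constant $C_1$ is positive only if $\beta L\eta>(1-\beta)^2$.

The next theorem shows that none of the three terms can be improved on any graph.

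**Theorem 4.3** (Lower bound). *Let $W$ satisfy Assumption 3. For every balanced rule, every $\eta>0$ and every $K\ge1$,*
$$R_K(\eta)\ge\frac{L\Delta}{1+LhK}.$$
*Put $\kappa=\min\{Lh,c_0/\tau\}$. If $\kappa K\ge10$, then also*
$$R_K(\eta)\ge c\Big(\frac{\kappa\sigma^2}{N}+\kappa^2S^2\Big).$$
*Consequently, whenever $10/K\le Lh\le c_0/\tau$,*
$$R_K(\eta)\asymp\frac{\Delta}{hK}+\frac{Lh\sigma^2}{N}+L^2h^2S^2. \tag{2}$$

The proof is in Appendix A.4. The hard problems are one-dimensional and convex, and they have at most two distinct local losses. The lower bounds hold for each iterate with $K/2\le k\le K$, so reporting the last iterate does not avoid them.

We now optimize over all constant step sizes, including those too large for Theorem 4.2.

**Corollary 4.4.** *Under Assumptions 1–3, let*
$$T_K=\sqrt{\frac{L\Delta\sigma^2}{NK}}+\Big(\frac{L\Delta S}{K}\Big)^{2/3}.$$
*Every balanced rule satisfies $\inf_{\eta>0}R_K(\eta)\le C(T_K+L\Delta\tau/K)$. If*
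$$K\ge10\tau/c_0\qquad\text{and}\qquad L\Delta\tau/K\le T_K\le L\Delta, \tag{3}$$
*then $\inf_{\eta>0}R_K(\eta)\asymp T_K$.*

Condition (3) holds for all large $K$ unless $\sigma=S=0$.

**Corollary 4.5.** *Under Assumptions 1–3, fix $W$, $\beta$ and $\gamma$.*

1. *Two balanced rules with the same data matrix have the same worst-case error up to an absolute constant. This applies to NGC and Algorithm 1.*
2. *Suppose $\gamma=1$ and $\operatorname{tr}W\ge1$. For every $\alpha$, the worst-case error of D-PSGD is at most $C$ times that of NGC. For $\alpha=1$ the two are of the same order.*

*Both statements hold at each common step size with $10/K\le Lh\le c_0/\tau$. They also hold for the best constant step sizes under (3), which in the second statement is imposed on NGC.*

Uniform and Metropolis weights satisfy $\operatorname{tr}W\ge1$. Both corollaries are proved in Appendix A.5.

Table 1 compares the rates, with $\delta=\gamma(1-\sqrt\rho)$. Appendix A.6 shows that
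$$A\le\frac1\delta,\qquad B\le\frac1{\sqrt\delta},\qquad\tau\le C\Big(\frac1{1-\beta}+\frac{\log N}{\delta}\Big). \tag{4}$$
For $\beta=0$ we therefore recover the spectral bound, up to a factor $\log N$ in the $1/K$ term. Note that Koloskova et al. need only an averaged form of Assumption 2.

**Table 1.** Convergence guarantees for smooth nonconvex losses.

| Analysis | Method | Terms beyond $\sqrt{L\Delta\sigma^2/(NK)}$ | Lower bound |
|---|---|---|---|
| Aketi et al., as stated | NGC, $\alpha=1$ | $O(1/K)$ if $\zeta^2=O(K^{-1/2})$ | none |
| Koloskova et al. | D-PSGD, $\beta=0$ | $\big(\frac{L\Delta}{K}(\frac\zeta\delta+\frac\sigma{\sqrt\delta})\big)^{2/3}+\frac{L\Delta}{\delta K}$ | strongly convex analogue of the $\zeta$ term |
| Corollary 4.4 | all balanced rules | $\big(\frac{L\Delta}{K}(\zeta A+\sigma B)\big)^{2/3}+\frac{L\Delta\tau}{K}$ | matches for every $W$, under (3) |

## 5 Examples

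***Setup:*** We take $\beta=0$, $\gamma=1$ and large $N$. The ring, square torus and complete graph have uniform weights. We also consider a complete network with one weakly linked agent:
$$W=J+(1-\delta)vv^\top,\qquad v=\frac{e_1-\mathbf 1/N}{\sqrt{1-1/N}},\qquad0<\delta\le\tfrac12 .$$

**Table 2.** Orders of $A$ and $B$ for NGC (Appendix A.6). D-PSGD has the values for $\alpha=1$.

| Network | $A$ | $B$ | Estimates from (4) |
|---|---|---|---|
| Ring, any $\alpha$ | $N^2$ | $\sqrt N$ | $N^2,\ N$ |
| Torus, any $\alpha$ | $N$ | $\sqrt{\log N}$ | $N,\ \sqrt N$ |
| Complete graph | $1-\alpha$ | $1-\alpha$ | $1,\ 1$ |
| Weak link, $\alpha=1$ | $1/(N\delta)$ | $1/(N\sqrt\delta)$ | $1/\delta,\ 1/\sqrt\delta$ |

***Results:*** The two terms of $T_K$ are equal at $K=L\Delta N^3S^4/\sigma^6$. Suppose $L,\Delta,\sigma,\zeta$ are of order one. Then, for every $\alpha$, NGC reaches linear speedup in the worst case only after $\Theta(N^{11})$ iterations on the ring and $\Theta(N^7)$ on the torus.

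The mixing weight does matter on dense graphs. On the complete graph with exact gradients, D-PSGD is gradient descent and has error $O(L\Delta/K)$. For $\alpha<1$, $\zeta>0$ and large $K$, NGC has error $\Theta\big(((1-\alpha)L\Delta\zeta/K)^{2/3}\big)$. Here model-variant cross-gradients make the exponent worse.

In the weak-link network, the spectral estimates exceed $A$ and $B$ by a factor of order $N$. So the spectral gap does not determine the worst-case effect of heterogeneity.

***Analysis:*** On quadratics, the evaluation matrix does play a role. The next result is proved in Appendix A.7. Related expansions for decentralized SGD appear in Versini et al. (2026).

**Proposition 5.1.** *Let $W$ satisfy Assumption 3. Let $f_j(x)=\frac12x^\top H_jx+\langle b^j,x\rangle$, where $\frac L3I\preceq H_j\preceq LI$, $\|b^j\|\le\zeta$ and $\sum_jb^j=0$. With exact gradients and small $h$, a balanced rule has a unique fixed point $x(h)$, and*
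$$\lim_{h\to0}\frac{\nabla\mathcal F(\bar x(h))}{h}=\frac1N\sum_jH_j(UMb)^j .$$
*The largest norm of this limit over such losses is of order $L\zeta\|UM\|_\square$.*

For these losses, the cross-gradients of NGC replace $M$ by $WM$. If $W=J+\lambda(I-J)$, this multiplies the leading bias by $\lambda$, which can be a large gain. In general, however, $M-WM=(W_\alpha-J)/\gamma$, so
$$\|WM\|_\square\ge A-1/\gamma .$$
On large rings and tori, the order of the worst-case bias is therefore unchanged even for quadratics.

For $\alpha=0$, $\gamma=1$ and affine sample gradients, there is an exact identity. In that case $\tilde g_k^i=\nabla F_i((Wx_k)^i;\xi_k^i)$, so $Wx_k$ follows the D-PSGD recursion. The two methods then have the same average model at every iteration.

## 6 Conclusion

We determined the worst-case error of NGC on every graph, for constant steps in the range of (2) and for the best constant step under (3). In these regimes, a method without cross-gradients has the same worst case. This does not contradict the accuracy gains that Aketi et al. measured. It shows that a worst-case analysis under Assumptions 1–3 cannot explain more than a constant-factor gain there. We have not shown that the term $L\Delta\tau/K$ is tight. Step-size schedules, compression, and rules that are nonlinear, signed or unbalanced are outside our results.

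## References

Aketi, S. A., Kodge, S., and Roy, K. Neighborhood gradient clustering: An efficient decentralized learning method for non-IID data distributions. arXiv:2209.14390, 2022.

Alghunaim, S. A., Cai, H., and Sayed, A. H. On the spectral dependence of decentralized stochastic gradient tracking. arXiv:2611.07958, 2026.

Alon, N. and Naor, A. Approximating the cut-norm via Grothendieck's inequality. *SIAM Journal on Computing*, 35(4), 2006.

Dandi, Y., Koloskova, A., Jaggi, M., and Stich, S. U. Data-heterogeneity-aware mixing for decentralized learning. arXiv:2204.06477, 2022.

Esfandiari, Y., et al. Cross-gradient aggregation for decentralized learning from non-IID data. *ICML*, 2021.

Glasgow, M., Yuan, H., and Ma, T. Sharp bounds for federated averaging (local SGD) and continuous perspective. *AISTATS*, 2022.

Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., and Stich, S. U. A unified theory of decentralized SGD with changing topology and local updates. *ICML*, 2020.

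Krivine, J.-L. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics*, 31, 1979.

Le Bars, B., Bellet, A., Tommasi, M., Lavoie, E., and Kermarrec, A.-M. Refined convergence and topology learning for decentralized SGD with heterogeneous data. *AISTATS*, 2023.

Lian, X., et al. Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent. *NeurIPS*, 2017.

Lu, Y. and De Sa, C. Optimal complexity in decentralized training. *ICML*, 2021.

Pu, S., Olshevsky, A., and Paschalidis, I. C. A sharp estimate on the transient time of distributed stochastic gradient descent. *IEEE Transactions on Automatic Control*, 2022.

Takezawa, Y., Koloskova, A., and Stich, S. U. Improved convergence analysis of topology dependence in decentralized SGD. Preprint.

Tang, H., Lian, X., Yan, M., Zhang, C., and Liu, J. $D^2$: Decentralized training over decentralized data. *ICML*, 2018.

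Versini, L., Mangold, P., and Dieuleveut, A. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.

Vogels, T., Hendrikx, H., and Jaggi, M. Beyond spectral gap: The role of the topology in decentralized learning. arXiv:2206.03093, 2022.

Woodworth, B., et al. Is local SGD better than minibatch SGD? *ICML*, 2020.

Yu, H., Jin, R., and Yang, S. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. *ICML*, 2019.

Yuan, K., Alghunaim, S. A., and Huang, X. Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. *JMLR*, 2023.

## A Appendix

### A.1 Auxiliary Estimates

We use Grothendieck's inequality, whose constant is less than $2$ (Krivine, 1979). For a real matrix $Q$ and vectors $a^i,z^j$ in the unit ball of a real Hilbert space, it gives
$$\sum_{i,j}Q_{ij}\langle a^i,z^j\rangle\le2\max_{s,b\in\{\pm1\}^N}\sum_{i,j}Q_{ij}s_ib_j .$$
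Maximizing over the $a^i$ and rescaling, we obtain for every stack $z$
$$|Qz|_1\le2\|Q\|_\square\max_j\|z^j\|. \tag{5}$$

Let $M_k=\sum_{t<k}G_tV$. Let $B_k$ be defined like $B$, with the sum restricted to $t<k$. Let $G_t^-\ge0$ be the entrywise negative part of $G_t$. A single index on a matrix in parentheses denotes a row.

**Lemma A.1.**

1. $\|G_t\|_1\le8e^{-t/(2\tau)}$, *and hence* $\sum_t\|G_t\|_1\le24\tau$.
2. *For every stack $b$, $|M_kb|_1\le10|Mb|_1$. If $k\ge12\tau$, then also $|M_kb|_1\ge\frac12|Mb|_1$.*
3. *If $k\ge12\tau$, then $B_k\ge B/2$.*
4. *For every $i$, $\sum_t\|(G_t^-)_i\|^2\le24\tau/N$.*

*Proof.* (1) Write $s=n\tau+r$ with $0\le r<\tau$. Then $P^s-J=(P^\tau-J)^n(P^r-J)$, so
$$\|P^s-J\|_1\le2^{1-n}\le4e^{-s/(2\tau)}.$$
Also $\beta\le e^{-(1-\beta)}\le e^{-1/\tau}$, so $\beta e^{1/(2\tau)}\le\sqrt\beta$. Therefore
$$\|G_t\|_1\le4e^{-t/(2\tau)}\frac{1-\beta}{1-\sqrt\beta}\le8e^{-t/(2\tau)}.$$
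The sum over $t$ is at most $8(1+2\tau)\le24\tau$.

(2) We have $JM=0$, $(I-P)G_kM=G_kV$ and $G_{k+1}=PG_k+(1-\beta)\beta^{k+1}(I-J)$. Induction on $k$ gives
$$M-M_k=(G_k+\beta^{k+1}I)M .$$
By part (1), $|(M-M_k)b|_1\le9e^{-k/(2\tau)}|Mb|_1$. Both claims follow.

(3) Put $n=6\tau$ and $Q=P^n-J$. Splitting the sum that defines $G_{t+n}$ at $s=n$ gives $G_{t+n}-QG_t=\beta^{t+1}G_{n-1}$. Hence
$$G_{t+2n}=QG_{t+n}+\beta^n(G_{t+n}-QG_t).$$
Let $Z_r$ be the stack whose $i$th entry is the square-summable sequence $((G_{r+t}V)_i)_{t\ge0}$. Then $|Z_r|_1\le|Z_0|_1=B$. Since $\|Q\|_1\le2$, the last identity yields
$$|Z_{2n}|_1\le(\|Q\|_1+3\beta^n)B\le7e^{-3}B\le B/2 .$$
For $k\ge2n$, the triangle inequality gives $B_k\ge B-|Z_{2n}|_1\ge B/2$.

(4) Every entry of $P^s-J$ is at least $-1/N$, so every entry of $G_t^-$ is at most $1/N$. Since $G_t$ is symmetric, $\|(G_t^-)_i\|^2\le\|G_t\|_1/N$. Sum over $t$. ∎

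### A.2 Proof of Lemma 4.1

Decompose the direction of agent $i$ as
$$\tilde g_k^i=\nabla\mathcal F(\bar x_k)+(Vb_k)^i+e_k^i+n_k^i ,$$
where
$$b_k^j=\nabla f_j(\bar x_k)-\nabla\mathcal F(\bar x_k),\qquad e_k^i=\sum_{j,l}\omega_{ijl}\big(\nabla f_j(x_k^l)-\nabla f_j(\bar x_k)\big),$$
$$n_k^i=\sum_{j,l}\omega_{ijl}\,\varepsilon_k^{jl},\qquad\varepsilon_k^{jl}=\nabla F_j(x_k^l;\xi_k^j)-\nabla f_j(x_k^l).$$
Balance, smoothness and independence across $j$ give
$$|e_k|_1\le LD_k,\qquad\|q_k-\nabla\mathcal F(\bar x_k)\|\le LD_k,\qquad\mathbb E\|\bar g_k-q_k\|^2\le\sigma^2/N. \tag{6}$$
Unrolling (1) and using $G_t\mathbf 1=0$, we obtain
$$(I-J)x_k=-h\Big[\underbrace{M_kb_k}_{\rm I}+\underbrace{\sum_{t<k}G_tV(b_{k-1-t}-b_k)}_{\rm II}+\underbrace{\sum_{t<k}G_tn_{k-1-t}}_{\rm III}+\underbrace{\sum_{t<k}G_te_{k-1-t}}_{\rm IV}\Big]. \tag{7}$$
We measure each term by applying $|\cdot|_1$ and then $\|\cdot\|_K$. All second moments are finite by induction on $k$. Delaying a sequence and padding it with zeros does not increase $\|\cdot\|_K$.

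**Term I.** By Lemma A.1(2) and (5), this term is at most $20\zeta A$.

**Term II.** For $1\le r\le k$,
$$\bar x_k-\bar x_{k-r}=-h\sum_{s<k}a_s\bar g_{k-1-s},\qquad a_s=(1-\beta)\sum_{u=\max(0,s-r+1)}^{s}\beta^u .$$
Here $0\le a_s\le1$ and $\sum_{s\ge0}a_s=r$. The differences $\bar g_k-q_k$ are orthogonal across time. So this displacement, set to zero for $k<r$, has $\|\cdot\|_K$-norm at most $h(r\|q\|_K+\sigma\sqrt{r/N})$.

Each $b_k^j$ is a $2L$-Lipschitz function of $\bar x_k$, and $\|V\|_1=1$. Term II is therefore at most
$$2Lh\sum_t\|G_t\|_1\Big((t+1)\|q\|_K+\sigma\sqrt{\tfrac{t+1}N}\Big)\le CLh\Big(\tau^2\|q\|_K+\frac{\tau^{3/2}\sigma}{\sqrt N}\Big).$$

**Term III.** Its entry at agent $a$ is the sum over $t$ and $j$ of the vectors
$$\sum_{i,l}(G_t)_{ai}\,\omega_{ijl}\,\varepsilon_{k-1-t}^{jl}.$$
For distinct pairs $(t,j)$, these vectors are orthogonal in $L^2$. Within one pair, the errors at different models may be arbitrarily correlated. Minkowski's inequality bounds the $L^2$ norm of each vector by
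$$\sigma\sum_i|(G_t)_{ai}|V_{ij}=\sigma\big((G_t+2G_t^-)V\big)_{aj}.$$
By $\|V\|_2\le1$ and Lemma A.1(4), the entry at agent $a$ has $L^2$ norm at most
$$\sigma\Big(\sum_t\|(G_tV)_a\|^2\Big)^{1/2}+2\sigma\sqrt{24\tau/N}.$$
Averaging over $a$ bounds Term III by $\sigma B+C\sigma\sqrt{\tau/N}$.

**Term IV.** By (6) and Lemma A.1(1), this term is at most $24\tau L\|D\|_K$.

Add the four bounds and multiply by $h$. Since $24Lh\tau\le1/2$, Term IV can be moved to the left-hand side. This proves the lemma. ∎

### A.3 Proof of Theorem 4.2

Put $\theta=Lh\tau\le c_0$ and $\nu^2=Lh\sigma^2/N$. Then $Lh\sigma\sqrt{\tau/N}=\sqrt\theta\,\nu\le\nu$. As in Yu et al. (2019), define
$$z_k=\bar x_k-\frac{h\beta}{1-\beta}\bar m_{k-1}.$$
It satisfies $z_0=x_0$ and $z_{k+1}=z_k-h\bar g_k$.

The momentum weights sum to at most $1$, and their squares sum to at most $1-\beta$. Hence $\|\bar m\|_K\le\|q\|_K+\sigma\sqrt{(1-\beta)/N}$. Since $1/(1-\beta)\le\tau$, it follows that $L\|z-\bar x\|_K\le\theta\|q\|_K+\nu$. Together with (6) and Lemma 4.1, this gives
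$$\|\nabla\mathcal F(z)-q\|_K\le L\|z-\bar x\|_K+L\|D\|_K\le C(LhS+\nu+\theta\|q\|_K). \tag{8}$$

For one step,
$$\begin{aligned}
\mathbb E\mathcal F(z_{k+1})-\mathbb E\mathcal F(z_k)&\overset{(a)}\le-h\,\mathbb E\langle\nabla\mathcal F(z_k),q_k\rangle+\frac{Lh^2}2\mathbb E\|q_k\|^2+\frac{h\nu^2}2\\
&\overset{(b)}\le-\frac h4\mathbb E\|q_k\|^2+\frac h2\mathbb E\|\nabla\mathcal F(z_k)-q_k\|^2+\frac{h\nu^2}2 .
\end{aligned}$$
Step (a) uses smoothness and (6). Step (b) uses $-2\langle a,q\rangle\le\|a-q\|^2-\|q\|^2$ and $Lh\le1/2$.

Summing over $k<K$ and inserting (8) gives
$$\|q\|_K^2\le\frac{4\Delta}{hK}+C(\nu^2+L^2h^2S^2)+C\theta^2\|q\|_K^2 .$$
Choose $c_0\le1/4000$ so that the last coefficient is at most $1/2$. Then $\|q\|_K^2$ obeys the claimed bound. Finally, $\|\nabla\mathcal F(\bar x)\|_K\le\|q\|_K+L\|D\|_K$, and (8) bounds the second summand. ∎

### A.4 Proof of Theorem 4.3

We construct three problems on $\mathbb R$, all with $x_0=0$. They extend to $\mathbb R^d$ by ignoring the other coordinates. Since $R_K$ is a supremum, it suffices to obtain each term from one problem.

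#### A.4.1 The Optimization Term

Let $s=(L\Delta/(1+LhK))^{1/2}$. Give every agent exact gradients of the same loss, defined by
$$\mathcal F'(x)=\min\{0,\ -s+L\max(0,x-shK)\}.$$
This loss is convex and $L$-smooth, and $\mathcal F(0)-\inf\mathcal F=s^2hK+s^2/(2L)\le\Delta$. The agents stay equal and move by at most $hs$ per step. Hence $\mathcal F'(\bar x_k)^2=s^2$ for all $k\le K$.

#### A.4.2 Response of the Average Model

From now on assume $\kappa K\ge10$. Put
$$\ell=\frac{\kappa}{3h}\le\frac L3,\qquad\mu=2\ell h=\frac{2\kappa}3,\qquad n=\lceil2/\mu\rceil\le\frac4\kappa .$$
Since $\kappa\tau\le c_0$, we have $\mu\le(1-\beta)/4$ and $12\tau+n\le5/\kappa\le K/2$.

In both remaining problems, $\bar g_k=2\ell(\bar x_k-u_k)$ for some random sequence $u_k$. Averaging (1) then gives
$$\bar x_{k+1}-\bar x_k=\beta(\bar x_k-\bar x_{k-1})-\mu(1-\beta)(\bar x_k-u_k),\qquad\bar x_{-1}=\bar x_0=0 .$$
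The solution is
$$\bar x_k=\sum_{t<k}\pi_tu_{k-1-t},\qquad\sum_{t\ge0}\pi_tz^t=\frac{\mu(1-\beta)}{(1-z)(1-\beta z)+\mu(1-\beta)z}. \tag{9}$$

The denominator equals $(1-r_1z)(1-r_2z)$, where $r_1,r_2$ are the roots of $(r-1)(r-\beta)+\mu(1-\beta)r$. This polynomial is nonnegative at $0$, negative at $(1+\beta)/2$ and positive at $1$. Thus $r_1,r_2\in[0,1)$, and all $\pi_t$ are nonnegative.

Evaluating (9) and its derivative at $z=1$ shows that $\pi$ is a probability distribution with mean $1/\mu-1$. By Markov's inequality,
$$\sum_{t<n}\pi_t\ge\tfrac12 . \tag{10}$$

#### A.4.3 The Variance Term

Let $F_j(x;\xi)=\ell x^2+\xi x$ with $\xi\sim\mathcal N(0,\sigma^2)$. By balance, $\bar g_k=2\ell\bar x_k+\bar\xi_k$, so $u_k=-\bar\xi_k/(2\ell)$. For $k\ge n$, (9), (10) and the Cauchy–Schwarz inequality give
$$\mathbb E\,\mathcal F'(\bar x_k)^2=\frac{\sigma^2}N\sum_{t<k}\pi_t^2\ge\frac{\sigma^2}{4nN}\ge\frac{\kappa\sigma^2}{16N}. \tag{11}$$

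#### A.4.4 The Network Term

Let $b^*\in\{\pm1\}^N$ attain $\|M\|_\square$, and put $b=\frac\zeta2(I-J)b^*$. Then $\sum_jb^j=0$ and $|b^j|\le\zeta$. Since $M\mathbf 1=0$, we have $|Mb|_1=\zeta A/2$. Define
$$F_j(x;\xi)=\ell\Big(x^2-\frac{x|x|}2\Big)+(b^j+\xi)x,\qquad\xi\sim\mathcal N(0,\sigma^2).$$
Each $f_j$ is $\ell$-strongly convex and $3\ell$-smooth. Also $\mathcal F'(x)=\ell(2x-|x|)$, so $x_0=0$ minimizes $\mathcal F$. Assumptions 1 and 2 hold.

*The agents disagree.* In (7) we now have $b_k=b$, $n_k=V\xi_k$ and $|e_k|_1\le3\ell D_k$. Term II vanishes. Terms I and III add up to the Gaussian stack
$$y_k=M_kb+\sum_{t<k}G_tV\xi_{k-1-t}.$$
By Lemma A.1(2), $\mathbb E|y_k|_1\le5S$ for all $k$.

A centered Gaussian variable $Z$ satisfies $\mathbb E|a+Z|\ge\max\{|a|,\mathbb E|Z|\}$, by Jensen's inequality and symmetry. So for $k\ge12\tau$, parts (2) and (3) of Lemma A.1 give
$$\mathbb E|y_k|_1\ge\max\Big\{\frac{\zeta A}4,\ \sqrt{\frac2\pi}\,\frac{\sigma B}2\Big\}\ge\frac S8 .$$
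Bounding Term IV by Lemma A.1(1), we get
$$\big|\,\mathbb ED_k-h\,\mathbb E|y_k|_1\big|\le24\kappa\tau\max_{r<k}\mathbb ED_r\le24c_0\max_{r<k}\mathbb ED_r .$$
Since $D_0=0$, induction gives $\mathbb ED_k\le10hS$ for all $k$. The right-hand side is then at most $240c_0hS\le hS/16$. Hence
$$\mathbb ED_k\ge hS/16\qquad\text{for }k\ge12\tau. \tag{12}$$

*Disagreement biases the average.* Every model and every dataset has total weight $1$. Therefore, for any balanced rule,
$$\bar g_k=\ell\,(2\bar x_k-|x_k|_1)+\bar\xi_k .$$
Thus $u_k=\frac12|x_k|_1-\bar\xi_k/(2\ell)$. Since $D_k\le2|x_k|_1$, we have $\mathbb Eu_k\ge\mathbb ED_k/4\ge0$ for all $k$.

For $k\ge12\tau+n$, (9), (10) and (12) now give $\mathbb E\bar x_k\ge hS/128$. As $|\mathcal F'(x)|\ge\ell|x|$,
$$\mathbb E\,\mathcal F'(\bar x_k)^2\ge\ell^2(\mathbb E\bar x_k)^2\ge(\kappa S/384)^2 . \tag{13}$$

Both (11) and (13) hold for all $k\ge K/2$. This covers at least a third of the indices $k<K$, which proves the second lower bound.

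If $10/K\le Lh\le c_0/\tau$, then $\kappa=Lh$ and $L\Delta/(1+LhK)\ge\Delta/(2hK)$. Together with Theorem 4.2, this gives (2). ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 4.4.* For the upper bound, apply Theorem 4.2 with
$$h=\min\Big\{\frac{c_0}{L\tau},\ \sqrt{\frac{N\Delta}{L\sigma^2K}},\ \Big(\frac\Delta{L^2S^2K}\Big)^{1/3}\Big\},$$
omitting any entry whose denominator is zero. For the lower bound, assume (3) and consider three cases.

- If $LhK<10$, Theorem 4.3 gives $R_K\ge L\Delta/11\ge T_K/11$.
- If $10/K\le Lh\le c_0/\tau$, then (2) and the weighted AM–GM inequality give $R_K\ge cT_K$.
- If $Lh>c_0/\tau$, then $\kappa=c_0/\tau$ and $\kappa K\ge10$. Hence $R_K\ge cY$, where $Y=\sigma^2/(N\tau)+S^2/\tau^2$.

In the last case, put $X=L\Delta\tau/K\le T_K$. Then
$$T_K\le(XY)^{1/2}+X^{2/3}Y^{1/3}\le T_K\big((Y/T_K)^{1/2}+(Y/T_K)^{1/3}\big),$$
which forces $Y\ge T_K/8$. ∎

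*Proof of Corollary 4.5.* The first statement follows from (2) and Corollary 4.4, since the two rules have the same $S$ and $\tau$.

For the second, write $M^{(\alpha)},A^{(\alpha)},B^{(\alpha)},S^{(\alpha)}$ for the quantities of NGC. Those of D-PSGD are the case $\alpha=1$. We have $M^{(\alpha)}=(I-W)^+-\alpha(I-J)$, so $A^{(1)}\le A^{(\alpha)}+1-\alpha$.

Let $\lambda_2,\dots,\lambda_N$ be the eigenvalues of $W$ other than $1$. Their sum is nonnegative because $\operatorname{tr}W\ge1$. Averaging $b^\top M^{(\alpha)}b$ over random signs $b$ and using $1/(1-\lambda)\ge1+\lambda$, we get
$$A^{(\alpha)}\ge\frac{\operatorname{tr}M^{(\alpha)}}N\ge\frac1N\sum_{r\ge2}(1+\lambda_r-\alpha)\ge\frac{1-\alpha}2 .$$
Hence $A^{(1)}\le3A^{(\alpha)}$.

Next, split a row of $G_t$ into its positive and negative parts, $g=g^+-g^-$. Both $g^+$ and $g^+W$ are nonnegative, so
$$\|g^+W_\alpha\|\ge\max\{(1-\alpha)\|g^+\|,\ \alpha\|g^+W\|\}\ge\tfrac12\|g^+W\| .$$
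It follows that $\|gW\|\le2\|gW_\alpha\|+3\|g^-\|$. By Lemma A.1(4), $B^{(1)}\le2B^{(\alpha)}+C\sqrt{\tau/N}$. Altogether,
$$S^{(1)}\le3S^{(\alpha)}+C\sigma\sqrt{\tau/N}.$$

In (2), the last summand contributes at most $CL^2h^2\sigma^2\tau/N\le CLh\sigma^2/N$. In Corollary 4.4, it contributes at most
$$C\Big(\frac{L\Delta\sigma^2}{NK}\Big)^{1/3}\Big(\frac{L\Delta\tau}K\Big)^{1/3}.$$
Under (3), both this quantity and $L\Delta\tau/K$ are at most $C$ times the value of $T_K$ for NGC. This proves the comparison. The equivalence for $\alpha=1$ is a case of the first statement. ∎

### A.6 The Graph Constants

We have $\|P-J\|_2\le1-\delta$, so $A\le\|M\|_2\le1/\delta$. The bound on $\tau$ follows from $\|P^s-J\|_1\le\sqrt N(1-\delta)^s$.

For $B$, the Cauchy–Schwarz inequality gives $B^2\le\frac1N\sum_t\|G_t\|_F^2$. Consider an eigenvector of $P$ with eigenvalue $\lambda\ne1$. On it, the sequence $(G_t)$ acts as the convolution of $(\lambda^t)$ with a probability distribution. Its squared $\ell_2$ norm is therefore at most $1/(1-\lambda^2)\le1/\delta$. This proves (4).

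Now let $\beta=0$ and $\gamma=1$. On the ring and the torus, $M$ has the nontrivial eigenvalues $1/(1-\lambda_r)-\alpha$. The largest is of order $N^2$ on the ring and $N$ on the torus. It has a cosine eigenvector $b$ with entries in $[-1,1]$ and $|b|_1\ge1/2$. By convexity, the maximum that defines $A$ may be taken over $[-1,1]^N$. Hence $A\asymp\|M\|_2$.

By symmetry, all rows contribute equally to $B$, so
$$B^2=\frac1N\sum_{r\ge2}\frac{(1-\alpha+\alpha\lambda_r)^2}{1-\lambda_r^2}.$$
All eigenvalues are at least $-3/5$. At a centered frequency $u\neq0$, $1-\lambda$ is of order $u^2/N^2$ on the ring and $\|u\|^2/N$ on the torus. Summation gives $B^2\asymp N$ and $B^2\asymp\log N$, respectively.

On the complete graph, $M=G_0V=(1-\alpha)(I-J)$ and $G_t=0$ for $t\ge1$. This gives the third row of Table 2.

In the weak-link network with $\alpha=1$, we have $G_tV=(1-\delta)^{t+1}vv^\top$. Put $s=\sum_i|v_i|=2\sqrt{1-1/N}$. Then
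$$A=\frac{(1-\delta)s^2}{\delta N},\qquad B=\frac{(1-\delta)s}{N\sqrt{1-(1-\delta)^2}} .$$

### A.7 Proof of Proposition 5.1

Define the linear map $\mathcal H$ by $(\mathcal Hx)^i=\sum_{j,l}\omega_{ijl}H_jx^l$. At a fixed point, $m=\tilde g=Vb+\mathcal Hx$ and $(I-P)x=-h\tilde g$.

Write $x=h(\mathbf 1\otimes a+y)$ with $\bar y=0$. The fixed-point equations are equivalent to
$$y=-Mb-h(I-P)^+\mathcal H(\mathbf 1\otimes a+y),\qquad\frac1N\sum_jH_j\big(a+(Uy)^j\big)=0 .$$
Let $\bar H=\frac1N\sum_jH_j$. At $h=0$ this linear system is block triangular and nonsingular. Its solution is $y=-Mb$ and $\bar Ha=\frac1N\sum_jH_j(UMb)^j$. So for small $h$ the solution is unique and continuous in $h$. Since $\nabla\mathcal F(\bar x)=h\bar Ha$, the limit follows.

By (5), the norm of the limit is at most $L|UMb|_1\le2L\zeta\|UM\|_\square$.

For the reverse bound, work in one coordinate. Let $b^*$ attain $\|UM\|_\square$, and put
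$$b=\tfrac\zeta2(I-J)b^*,\qquad H_j=\tfrac L3\big(2+\operatorname{sign}(UMb)^j\big)I .$$
The entries of $UMb$ sum to zero. The norm of the limit is therefore $\frac L3|UMb|_1=L\zeta\|UM\|_\square/6$. ∎
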